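# Causal Risk Along Every Convex Regularization Path

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well a regularized regression, fitted to confounded observational data, predicts the effect of interventions. Vankadara et al. (2022) computed the limiting causal risk of ridge regression with isotropic covariates. For that case they deduced a conjecture of Janzing (2019): causal learning calls for more regularization than statistical learning. We extend their risk formula to every convex loss, every convex penalty and every covariance matrix, for confounding in a generic direction. The causal risk equals the statistical risk plus an explicit correction, which depends on the estimator only through its statistical risk and its training loss. The formula holds in finite samples and simultaneously along the whole regularization path, interpolators included. It needs no smoothness, strong convexity or spectral condition. It shows that, under independent causal mechanisms, regularizing less than is statistically optimal cannot help, up to a vanishing error. This covers the Lasso and robust regression. It also shows how to tune for causal risk on observational data once the confounding signal is known. Finally, in the isotropic model no convex loss and penalty can beat tuned ridge regression, whereas a rescaled ridge estimator does.

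## 1 Introduction

Suppose a linear predictor of $y\in\mathbb R$ from $x\in\mathbb R^d$ is trained on $n$ samples from $p(x,y)$, and is then used to predict $y$ after an intervention on $x$. A hidden confounder makes $p(y\mid do(x))$ differ from $p(y\mid x)$. The predictor then has two risks, a *statistical* one and a *causal* one, and held-out data measure only the first.

The main theorem of Vankadara, Rendsburg, von Luxburg and Ghoshdastidar (2022) gives the limiting causal risk of ridge regression and of the minimum $l_2$ norm interpolator, for isotropic covariates and $d/n\to\gamma$. Differentiating this formula shows that the causally optimal penalty exceeds the statistically optimal one exactly when the confounding strength is positive. Both steps use the closed form of the ridge estimator. This leaves a question: *which of these findings are about ridge regression, and which are about regularization itself?*

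### 1.1 Motivation and Related Work

**Confounding resembles overfitting.** Janzing (2019) proposed both ridge and Lasso penalties as remedies for confounding, building on the model of Janzing and Schölkopf (2018). For the Lasso, Ćevid et al. (2020) report that cross-validation tends to choose too small a penalty under confounding.

**Precise causal results concern ridge regression.** The closest later work is Patil et al. (2024). They derive the asymptotic ridge risk under a shift of the regression vector, for covariances with bounded condition number, and give conditions for the sign of the optimal penalty. They allow deterministic shifts, non-Gaussian covariates and negative penalties, and we do not supersede them in these respects. We know of no result that orders the causal and statistical optima for the Lasso or for general convex estimators.

**Convex estimators are well understood statistically.** Their statistical risk is described by fixed-point equations, under regularity conditions (Thrampoulidis et al., 2018; Miolane and Montanari, 2021; Celentano et al., 2023; Han, 2023; Zhang et al., 2026). It is linked to the training error through the degrees of freedom (Bellec, 2023). Where such a description is available at a fixed penalty level, our formula can be anticipated from it by Gaussian integration by parts, as for classical covariance penalties (Efron, 2004). Our proof uses no fixed point and does not require the statistical risk to concentrate.

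**Does the conjecture survive beyond ridge?** The ridge argument works because the degrees of freedom decrease with the penalty. For other estimators, including the Lasso, they need not (Kaufman and Rosset, 2014). We show that a weaker monotonicity always holds, and that it suffices.

**Origin of the tools.** We apply the inequality of Gordon (1985) in two directions, an idea due to Stojnic (2013) and Thrampoulidis et al. (2015). Its uniform use over sublevel sets follows Koehler et al. (2021) and Zhou et al. (2022). The latter, like Chatterjee (2014), work with localized Gaussian widths. We combine these ideas with the roundness of random projections of convex sets (Milman, 1971), which removes the penalty from the final formula.

### 1.2 Our Contributions

- **A causal risk formula for all convex estimators (Section 3).** It holds uniformly along the path, with relative error $O((\log d/n)^{1/4})$. The constant does not depend on the loss, the penalty or the covariance. The limiting risk of Vankadara et al. is a special case.
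- **The causal price of interpolation (Section 4).** All minimum-penalty interpolators have the same gap between causal and statistical risk.
- **Janzing's conjecture for convex estimators (Section 5).** The causal optimum lies on the more regularized side of the statistical one, up to the error above, and moves monotonically with the confounding signal. A corrected validation score finds it.
- **The limits of regularization (Section 5).** The optimal ridge risk of Vankadara et al. is a lower bound for all convex losses and penalties. For confounding strength in $(0,1)$, rescaling a ridge estimator does strictly better.

## 2 Problem Setup

We use the model of Vankadara et al. (2022):
$$z\sim\mathcal N(0,I_l),\qquad \varepsilon\sim\mathcal N(0,\sigma^2),\qquad x=Mz,\qquad y=x^T\beta+z^T\alpha+\varepsilon .$$
Here $\sigma>0$, $d\ge2$, and $\Sigma=MM^T$ is any positive definite matrix. Write $\langle a,b\rangle_\Sigma=a^T\Sigma b$ and
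$$\Gamma=\Sigma^{-1}M\alpha,\qquad \tilde\beta=\beta+\Gamma,\qquad \tilde\sigma^2=\sigma^2+\|\alpha\|^2-\|\Gamma\|_\Sigma^2 .$$
Then $y\mid x\sim\mathcal N(x^T\tilde\beta,\tilde\sigma^2)$. By their Proposition 1, the two squared-error risks of $b\in\mathbb R^d$ are
$$R^S(b)=\|b-\tilde\beta\|_\Sigma^2+\tilde\sigma^2,\qquad R^C(b)=\|b-\beta\|_\Sigma^2+\tilde\sigma^2+\|\Gamma\|_\Sigma^2 .$$
Consequently
$$R^C(b)-R^S(b)=2\langle\Gamma,b-\beta\rangle_\Sigma\qquad\text{and}\qquad R^S(b)\le2R^C(b).\tag{1}$$
We observe $n$ independent samples $(X,Y)$ and put $\gamma=d/n$.

### 2.1 Confounding in a Generic Direction

**Assumption A.** For some fixed $\bar\beta\in\mathbb R^d$, the pair $(\Sigma^{1/2}(\beta-\bar\beta),\Sigma^{1/2}\Gamma)$ is the image of a fixed pair of vectors under a uniformly random orthogonal matrix. The noise level $\tilde\sigma$ is fixed.

Probabilities refer to this rotation and to the sample. The following quantities are deterministic:
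$$\tilde r=\|\tilde\beta-\bar\beta\|_\Sigma,\qquad \omega=\|\Gamma\|_\Sigma,\qquad \eta=\langle\Gamma,\beta-\bar\beta\rangle_\Sigma,\qquad \kappa=\omega^2+\eta .$$
We call $\kappa=\langle\Gamma,\tilde\beta-\bar\beta\rangle_\Sigma$ the *confounding signal*. Two cases matter most.

- **Independent causal mechanisms (ICM).** Let $M$ and $\beta$ be arbitrary, and draw $\alpha$ from a rotationally invariant law, as Janzing and Schölkopf (2018) do. We have $\Sigma^{1/2}\Gamma=\Sigma^{-1/2}M\alpha$, and $\Sigma^{-1/2}M$ has orthonormal rows. So Assumption A holds with $\bar\beta=\beta$, conditionally on $\omega$ and $\|\alpha\|$. Here $\eta=0$ and $\kappa=\tilde r^2=\omega^2\geq 0$. The vector $\beta$ may be sparse, and of any size.
- **The setting of Vankadara et al.** Let $\Sigma=I$ and $\bar\beta=0$. Then $\kappa=\zeta\tilde r^2$, where $\zeta\in\mathbb R$ is their confounding strength. For a rotationally invariant penalty such as ridge, rotating $(\beta,\Gamma)$ does not change the joint law of the risks and training losses. Our risk formula then applies to *every deterministic* pair $(\beta,\Gamma)$.

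### 2.2 Regularization Paths

Fix a convex loss $\ell:\mathbb R\to[0,\infty)$ that vanishes only at $0$. Squared, absolute, Huber and quantile losses all qualify. Fix also a proper, lower semicontinuous, convex penalty $f:\mathbb R^d\to\mathbb R\cup\{\infty\}$. Neither may depend on the rotation or the sample. Let
$$\hat L(b)=\frac1n\sum_{i=1}^n\ell(y_i-x_i^Tb),\qquad \hat\beta_\lambda\in\arg\min_b\ \hat L(b)+\lambda f(b).$$

The *regularization path* $\mathcal P$ consists of all Pareto-optimal $b$ with $f(b)<\infty$. That is, no $b'$ satisfies $\hat L(b')\le\hat L(b)$ and $f(b')\le f(b)$ with one inequality strict. We discard points with both $\hat L(b)=0$ and $f(b)=\inf f$. If $f$ has a unique minimizer, there are almost surely no such points.

Apart from these, $\mathcal P$ contains every $\hat\beta_\lambda$ with $\lambda>0$, however ties are broken. It also contains every minimum-penalty interpolator $\hat\beta_0\in\arg\min\{f(b):Xb=Y\}$. Along $\mathcal P$, a smaller training loss means a larger penalty, and $\hat L(\hat\beta_\lambda)$ is nondecreasing in $\lambda$. We call $b$ *less regularized* than $b'$ if $\hat L(b)\le\hat L(b')$.

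## 3 Causal and Statistical Risk of Convex Regression Models

### 3.1 A Finite-Sample Formula for the Causal Risk

The formula involves one function, which is determined by $\ell$ and $n$. Let $g\sim\mathcal N(0,I_n/n)$. For $L\ge0$, let $\Pi_L$ be the Euclidean projection onto the compact convex set
$$A_L=\Big\{v\in\mathbb R^n:\ \tfrac1n\textstyle\sum_i\ell(\sqrt n\,v_i)\le L\Big\}.$$
For $s>0$ define
$$D(s,L)=1-s^{-1/2}\,\mathbb E\langle g,\Pi_L(\sqrt s\,g)\rangle,\qquad D(b)=D\big(R^S(b),\hat L(b)\big).$$
One can read $D(s,L)$ as the degrees of freedom per sample needed to bring errors of variance $s$ down to training loss $L$. The next proposition is proven in Appendix A.

**Proposition 1 (Properties of $D$).**

1. $0\le D\le1$ and $D(s,0)=1$.
2. For $s\le s'$ we have $0\le D(s',L)-D(s,L)\le1-\sqrt{s/s'}$.
3. $D$ is strictly decreasing in $L$.
4. For $\ell(r)=r^2$ we have $|D(s,L)-(1-\sqrt{L/s})_+|\le\sqrt{2/n}$.

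The following theorem is the main result. Its proof is in Appendix B.

**Theorem 2 (Causal Risk Along the Path).** *Let Assumption A hold. Let $\Lambda\ge1$ be an upper bound on $n/d$, $\tilde r/\tilde\sigma$ and $\omega/\tilde\sigma$. For $t\ge1$ with $t+\log d\le n$, put*
$$\delta=\frac{C}{\sqrt\gamma}\Big(\frac{t+\log d}{n}\Big)^{1/4},$$
*where $C$ is a constant depending only on $\Lambda$. With probability at least $1-e^{-t}$, all $b\in\mathcal P$ simultaneously satisfy*
$$\Big|R^C(b)-\Big(R^S(b)+\frac{2\kappa}{\gamma}D(b)-2\eta\Big)\Big|\le\delta\,R^S(b).\tag{2}$$
*For the squared loss, $D(b)$ may be replaced by $\big(1-\sqrt{\hat L(b)/R^S(b)}\big)_+$.*

The risks in (2) are those of the realized estimator, without averaging over $Y$. The theorem includes the interpolation threshold $d=n$ and every data-dependent choice of $\lambda$.

**Idea of the proof.** Intersect a sublevel set of $f$ with a ball around $\bar\beta$. After Gordon's comparison, this convex set matters only through its projection onto three random directions. Two come from $(\beta,\Gamma)$ and one comes from the sample. The projection is nearly a round ball, whatever $f$ is. An estimator on the path sits where this ball touches a surface determined by the loss. Since the normal of a ball is radial, the amount of confounding that the estimator fits is tied to the amount of noise that it fits.

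### 3.2 Basic Behavior of the Risk

**Limiting risks.** Take the squared loss, and let $d/n\to\gamma\in(0,\infty)$ with $\tilde r,\omega,\eta,\tilde\sigma$ fixed. Suppose $R^S(\hat\beta_\lambda)\to\mathcal R^S_\lambda$ and $\hat L(\hat\beta_\lambda)\to\mathcal L_\lambda$, in probability or almost surely. Theorem 2 with $t=2\log d$ shows that $R^C(\hat\beta_\lambda)$ converges in the same sense to
$$\mathcal R^C_\lambda=\mathcal R^S_\lambda+\frac{2\kappa}{\gamma}\Big(1-\sqrt{\mathcal L_\lambda/\mathcal R^S_\lambda}\Big)_+-2\eta .\tag{3}$$
Limit theorems for test and training error thus become limit theorems for the causal risk.

**Ridge regression.** Let $\Sigma=I$, $\bar\beta=0$ and $f(b)=\|b\|^2$. Put $k=1-\lambda m(-\lambda)$, where $m$ is the Marchenko–Pastur Stieltjes transform. As $\lambda$ varies, $k$ ranges over $(0,\min\{1,1/\gamma\})$. The known almost sure statistical limits (Hastie et al., 2022; Patil et al., 2021) are
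$$\mathcal R^S_\lambda=s_k:=\frac{\tilde\sigma^2+\tilde r^2(1-k)^2}{1-\gamma k^2},\qquad \mathcal L_\lambda=(1-\gamma k)^2s_k .$$
Hence (3) becomes
$$\mathcal R^C_\lambda=s_k+2\kappa k-2\eta=\mathcal R^S_\lambda+2\omega^2-2(\omega^2+\eta)\lambda m(-\lambda).\tag{4}$$
This is the limiting risk in the main theorem of Vankadara et al. (2022), for every value of $\zeta$.

**The Lasso.** Under the conditions of Celentano et al. (2023), $1-\sqrt{\hat L/R^S}$ is close to $\|\hat\beta_\lambda\|_0/n$. Under the ICM, each selected variable then widens the gap between the two risks by about $2\omega^2/d$.

## 4 Benign Causal Overfitting

An interpolator has $D=1$. By Theorem 2, its causal risk exceeds its statistical risk by $2\kappa/\gamma-2\eta$, whichever penalty selects it. Subtracting two instances of (2) gives the following comparison.

**Corollary 3 (The Causal Price of Interpolation).** *On the event of Theorem 2, let $\hat\beta_0\in\mathcal P$ interpolate the data. For all $b\in\mathcal P$,*
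$$R^C(\hat\beta_0)-R^C(b)=R^S(\hat\beta_0)-R^S(b)+\frac{2\kappa}{\gamma}\big(1-D(b)\big),$$
*up to an error of at most $\delta(R^S(\hat\beta_0)+R^S(b))$. The right-hand side is nonpositive for all non-interpolating $b\in\mathcal P$ if and only if*
$$\kappa\le\kappa^*:=\frac\gamma2\ \inf_{b\in\mathcal P,\ \hat L(b)>0}\frac{R^S(b)-R^S(\hat\beta_0)}{1-D(b)} .$$

The threshold $\kappa^*$ involves only observational quantities. On the limiting ridge curves with $\gamma>1$ it equals $-\tilde\sigma^2\gamma^2/(\gamma-1)^2$, the threshold found by Vankadara et al. In general, $\kappa^*\ge0$ exactly when no regularized estimator on the path is statistically better than the interpolator. Under the ICM, benign causal overfitting therefore requires benign statistical overfitting with a margin.

## 5 On Optimal Regularization

We first compare the two optima. We then ask how to find the causal one, and how good it can be. Proofs are in Appendix C.

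**Statistical versus causal optimum.** The quantity $D(b)$ need not be monotone along the path. However, an estimator less regularized than the statistical optimum has a smaller training loss and a larger statistical risk. By Proposition 1, both changes increase $D$.

**Theorem 4 (Under-Regularization Does Not Help).** *Let $\kappa\ge0$, as is the case under the ICM, and let $\delta<1/2$. Let $b_S$ minimize $R^S$ over a set $\mathcal Q\subseteq\mathcal P$. On the event of Theorem 2, every $b\in\mathcal Q$ that is less regularized than $b_S$ satisfies*
$$R^C(b)-R^C(b_S)\ \ge\ R^S(b)-R^S(b_S)-2\delta R^S(b).$$
*In particular, $R^C(b)\ge(1-4\delta)R^C(b_S)$.*

**Dependence on the confounding signal.** Causal models with the same observational distribution share $\mathcal P$, $R^S$ and $D$. We can therefore compare them through $\kappa$.

**Theorem 5 (The Optimum Is Monotone in the Confounding Signal).** *For $c\in\mathbb R$, let $b_c$ be any minimizer of $R^S+2cD/\gamma$ over $\mathcal Q\subseteq\mathcal P$.*

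1. *If $0\le c<c'$, then $\hat L(b_c)\le\hat L(b_{c'})$ and $f(b_c)\ge f(b_{c'})$.*
2. *On the event of Theorem 2 with $\delta<1/2$, we have $R^C(b_\kappa)\le\frac{1+2\delta}{1-2\delta}\inf_{\mathcal Q}R^C$.*

In the limit the error terms vanish, and smooth risk curves give a strict ordering.

**Corollary 6 (Ordering of the Limiting Optima).** *Suppose (3) holds for all $\lambda$ in an interval, and $\mathcal R^S_\lambda$ has a unique minimizer $\lambda_S$ there. If $\kappa\ge0$, every minimizer $\lambda_C$ of $\mathcal R^C_\lambda$ satisfies $\lambda_C\ge\lambda_S$.*

*Suppose also that $\lambda_S$ is interior, and that at $\lambda_S$ both $\mathcal R^S_\lambda$ and $\mathcal L_\lambda$ are differentiable, with $\partial_\lambda\mathcal L_\lambda>0$ and $0<\mathcal L_\lambda<\mathcal R^S_\lambda$. Then, for every $\kappa\in\mathbb R$, the derivative $\partial_\lambda\mathcal R^C_\lambda$ at $\lambda_S$ has the sign of $-\kappa$. In particular, $\kappa>0$ implies $\lambda_C>\lambda_S$.*

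**Tuning without interventional data.** Fix at most $N$ pairs of a loss and a penalty. Let $b_1,\dots,b_N$ be points on their paths, chosen from the training data. Let $\hat s_j$ be the mean squared error of $b_j$ on $n'$ fresh observational samples. Given a value $\hat\kappa$, choose $\hat\jmath$ to minimize
$$\hat s_j+\frac{2\hat\kappa}{\gamma}D\big(\hat s_j,\hat L(b_j)\big),$$
where $D$ and $\hat L$ refer to the loss used for $b_j$. This rule needs no knowledge of $\Sigma$, $\bar\beta$ or $\tilde\sigma$.

**Corollary 7 (Causal Validation).** *Under the assumptions of Theorem 2, let*
$$\Delta=\Big(\frac{t+\log(Nd)}n\Big)^{1/4}+\Big(\frac{t+\log N}{n'}\Big)^{1/2}+\frac{|\hat\kappa-\kappa|}{\tilde\sigma^2}.$$
*There is $C=C(\Lambda)$ such that, if $\Delta\le1/C$, then $R^C(b_{\hat\jmath})\le(1+C\Delta)\min_jR^C(b_j)$ with probability at least $1-3e^{-t}$.*

**How far can regularization go?** Let
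$$\mathcal R^*=\inf\big\{s_k+2\kappa k-2\eta:\ 0<k<\min\{1,1/\gamma\}\big\}$$
be the causal risk of optimally tuned ridge regression in (4).

**Theorem 8 (A Barrier for Convex Regularization).** *Let Assumption A hold, and let $d/n\to\gamma\in(0,\infty)$ with $\tilde r>0$ and $\omega,\eta,\tilde\sigma$ all fixed. The loss, the penalty, $\Sigma$ and $\bar\beta$ may vary arbitrarily with $n$.*

1. *If $\kappa\ge0$, then almost surely $\liminf_n\inf_{b\in\mathcal P}R^C(b)\ge\mathcal R^*$.*
2. *Let $\Sigma=I$, $\bar\beta=0$ and $0<\zeta<1$. Let $\hat\beta^{\rm ridge}$ be the ridge estimator with $\lambda=\gamma\tilde\sigma^2/\tilde r^2$. Then $R^C((1-\zeta)\hat\beta^{\rm ridge})$ converges almost surely to a limit strictly below $\mathcal R^*$.*

In this model, the best statistical ridge fit followed by shrinkage outperforms every choice of convex loss, convex penalty and penalty level. Celentano and Montanari (2022) exhibit a statistical barrier for convex penalties, caused by signal distributions that are not log-concave. The barrier here is caused by confounding, and it appears even for a rotationally invariant signal.

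## 6 Discussion

For convex estimators, generic confounding acts through a single number, the fraction $D$ of the sample that is spent on fitting. This is why the ordering found for ridge regression extends to all of them.

Some genericity is needed, and orthogonality of $\beta$ and $\Gamma$ is not enough. To see this, fix $\tilde\beta\ne0$. Suppose $\mathbb ER^S(\hat\beta_\lambda)$ and $\mathbb E\hat\beta_\lambda$ are differentiable at an interior statistical optimum, with $v=\partial_\lambda\mathbb E\hat\beta_\lambda$ not a multiple of $\tilde\beta$. Then $\Gamma=\frac12(\tilde\beta+\|\tilde\beta\|_\Sigma\, v/\|v\|_\Sigma)$ satisfies $\langle\Gamma,\beta\rangle_\Sigma=0$ and $\langle\Gamma,v\rangle_\Sigma>0$. By (1), slightly decreasing $\lambda$ lowers the expected causal risk.

Several questions remain. We do not claim that the exponent $1/4$ is optimal, and the proof uses Gaussian covariates. For $\kappa<0$ the risk formula holds, but we prove only the local comparison in Corollary 6. Finally, $\kappa$ is not identifiable without further assumptions. See Janzing and Schölkopf (2018) and Rendsburg et al. (2022) for estimators of confounding strength.

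## Appendix A. Proof of Proposition 1

**Part 1.** Since $0\in A_L$, we have $0\le\langle v,\Pi_Lv\rangle\le\|v\|^2$. Also $\mathbb E\|g\|^2=1$ and $A_0=\{0\}$.

**Part 2.** Monotonicity properties of this kind also appear in Han (2023). Put $B=A_L/\sqrt s$ and $c=\sqrt{s/s'}\le1$. Let $p$ and $q$ be the projections of $g$ onto $B$ and $cB$. Then $1-D(s,L)=\mathbb E\langle g,p\rangle$ and $1-D(s',L)=\mathbb E\langle g,q\rangle$.

The optimality conditions of the two projections give
$$\langle g-p,\ q-cp\rangle\le0,\qquad\langle g-q,\ cp-q\rangle\le0 .$$
Their sum is $\langle q-p,q-cp\rangle\le0$. By Cauchy–Schwarz, $(\|q\|-\|p\|)(\|q\|-c\|p\|)\le0$, so $\|q\|\le\|p\|$. Since $cB\subseteq B$, we also have $\|g-q\|\ge\|g-p\|$. Hence
$$2\langle g,q\rangle=\|g\|^2+\|q\|^2-\|g-q\|^2\le2\langle g,p\rangle,$$
which gives the lower bound.

Projections are monotone maps, so $\sqrt s\,(1-D(s,L))=\mathbb E\langle g,\Pi_L(\sqrt s g)\rangle$ is nondecreasing in $s$. Thus $1-D(s',L)\ge c(1-D(s,L))$, which gives the upper bound.

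**Part 3.** By Lagrange duality, the $i$-th coordinate of $\Pi_Lv$ minimizes $(p-v_i)^2+\mu\,\ell(\sqrt n p)$ over $p\in\mathbb R$, for a common $\mu\in[0,\infty]$. As $\mu$ grows, each coordinate moves monotonically from $v_i$ towards $0$.

Let $L<L'$. If $v\in A_L$, the two projections agree. Otherwise $\Pi_Lv$ has strictly smaller loss than $\Pi_{L'}v$. It is then at least as close to $0$ in every coordinate, and strictly closer in one. So $\langle v,\Pi_Lv\rangle<\langle v,\Pi_{L'}v\rangle$. For $v=\sqrt s g$ this second case has positive probability.

**Part 4.** Here $A_L$ is a ball, so $D=\mathbb E[\|g\|(\|g\|-c)_+]$ with $c=\sqrt{L/s}$. For $r\ge0$ we have $|r(r-c)_+-(1-c)_+|\le|r^2-1|$. Finally, $\mathbb E|\|g\|^2-1|\le\sqrt{2/n}$. ∎

We also need a primitive of $D$. Put $H_L(s)=\mathbb E\operatorname{dist}^2(\sqrt s g,A_L)$ for $s\ge0$, and $H_L(s)=0$ for $s<0$.

**Lemma 9.** *$H_L$ is nondecreasing and $1$-Lipschitz. For $s>0$ and $s'\in\mathbb R$, with $D=D(s,L)$,*
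$$H_L(s')\le H_L(s)+D\,(s'-s)+\frac{(s'-s)^2}{s},\qquad H_L(s)\ge sD^2 .$$

*Proof.* The function $\tau\mapsto H_L(\tau^2)$ has derivative
$$2\,\mathbb E\langle g,\tau g-\Pi_L(\tau g)\rangle=2\tau D(\tau^2,L).$$
So $H_L'=D\in[0,1]$ on $(0,\infty)$, and Cauchy–Schwarz gives the second inequality.

The displayed derivative is $2$-Lipschitz in $\tau$, because $I-\Pi_L$ is nonexpansive. For $s=\tau^2$ and $s'=\tau'^2$ with $\tau'\ge 0$, it follows that
$$H_L(s')-H_L(s)\le2\tau D(\tau'-\tau)+(\tau'-\tau)^2=D(s'-s)+(1-D)(\tau'-\tau)^2 .$$
Now use $(\tau'-\tau)^2\le(s'-s)^2/s$. For $s'<0$ the claim follows from $(s'-s)^2/s\ge|s'-s|$. ∎

## Appendix B. Proof of Theorem 2

### B.1 Notation

By rescaling the data, the loss and the penalty, we may assume $\tilde\sigma=1$. Constants depend only on $\Lambda$, and $C$ may change from line to line. Put $\epsilon=\sqrt{(t+\log d)/n}$. Then $n^{-1/2}\le\epsilon\le1$ and $1/d\le C\epsilon$.

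We use the coordinates $u=\Sigma^{1/2}(b-\bar\beta)$. By Assumption A, there is a uniformly random orthonormal pair $(e_1,e_2)$ with
$$\Sigma^{1/2}(\tilde\beta-\bar\beta)=\tilde re_1,\qquad\Sigma^{1/2}\Gamma=a_1e_1+a_2e_2,$$
where $a_1\tilde r=\kappa$ and $a_1^2+a_2^2=\omega^2$. Define
$$\xi_i(u)=\sqrt\gamma\,\langle e_i,u\rangle,\qquad w(u)=(1,\ u-\tilde re_1)\in\mathbb R^{1+d},\qquad\tau(u)=\|w(u)\| .$$
Then
$$R^S(b)=\tau(u)^2=1+\tilde r^2+\|u\|^2-\frac{2\tilde r\xi_1}{\sqrt\gamma},\qquad R^C(b)-R^S(b)=\frac{2(a_1\xi_1+a_2\xi_2)}{\sqrt\gamma}-2\eta.\tag{5}$$

The matrix $G=n^{-1/2}[\,Y-X\tilde\beta,\ -X\Sigma^{-1/2}]$ has independent $\mathcal N(0,1/n)$ entries and is independent of $(e_1,e_2)$. Since $Gw(u)=(Y-Xb)/\sqrt n$, we have $\hat L(b)\le L$ if and only if $Gw(u)\in A_L$.

A *slice of radius $\rho$* is a nonempty set $S=K\cap\{\|u\|\le\rho\}$. Here $K$ is a sublevel set of the penalty in the coordinates $u$, and $\rho\in(0,d+\Lambda+1]$ is a multiple of $1/d$. Slices are compact and convex, and those of one radius are nested. We always regard a slice as given together with its radius. On a slice, $1\le\tau(u)\le1+\Lambda+\rho$.

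Let $g\in\mathbb R^n$ and $\bar h=(h_0,h)\in\mathbb R^{1+d}$ have independent $\mathcal N(0,1/n)$ entries, independent of everything else. Define
$$W(S)=\mathbb E\max_{u\in S}\langle h,u\rangle\in[0,\rho\sqrt\gamma],\qquad Tu=\big(\xi_1(u),\xi_2(u),\langle h,u\rangle\big)\in\mathbb R^3 .$$

### B.2 Three Preliminary Lemmas

**Lemma 10 (Gordon's Inequality).** *Let a matrix $G$ and vectors $g',h'$ have independent $\mathcal N(0,1/n)$ entries. For $i\in I$ and $j\in J_i\neq\emptyset$, let $p_i,q_{ij}$ be vectors with $\sup_j\|q_{ij}\|<\infty$, and let $c_{ij}\in\mathbb R$. Then*
$$\mathbb P\Big(\inf_i\sup_j\big[\langle q_{ij},Gp_i\rangle+c_{ij}\big]<0\Big)\le2\,\mathbb P\Big(\inf_i\sup_j\big[\|p_i\|\langle g',q_{ij}\rangle+\|q_{ij}\|\langle h',p_i\rangle+c_{ij}\big]<0\Big).$$

*Proof.* Add $z_0\|p_i\|\|q_{ij}\|$ to the first process, with an independent $z_0\sim\mathcal N(0,1/n)$. Its covariances then exceed those of the second process by
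$$n^{-1}\big(\|p\|\|p'\|-\langle p,p'\rangle\big)\big(\|q\|\|q'\|-\langle q,q'\rangle\big)\ge0,$$
with equality when the indices $i$ agree. For finite index sets, Gordon (1985) shows that the first min-max then stochastically dominates the second.

In general, each inner supremum is either continuous in the Gaussian variables or identically $+\infty$. By the Lindelöf property, countable index sets suffice. The domination passes to monotone limits, first in $j$ and then in $i$. Restricting to $z_0\le0$ removes the added term and gives the factor $2$. ∎

**Lemma 11 (Uniform Concentration).** *There is a constant $C_0$ such that the following event $\mathcal E$ has probability at least $1-e^{-t}/4$.*

1. *For all slices $S$ and unit vectors $p\in\mathbb R^3$: $\ |\max_{u\in S}\langle p,Tu\rangle-W(S)|\le C_0\epsilon\rho$.*
2. *For all $L\ge0$ and $1\le\tau\le d+2\Lambda+2$: $\ |\operatorname{dist}(\tau g,A_L)-\sqrt{H_L(\tau^2)}|\le C_0\epsilon\tau$.*
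3. *For all $u$: $\ |\langle\bar h,w(u)\rangle-\langle h,u\rangle|\le C_0\epsilon$.*

*Proof.* Let $\mathcal F$ be a pointwise totally ordered family of $1$-Lipschitz functions of a $\mathcal N(0,I/n)$ vector, with means in $[0,B]$. Then
$$\mathbb P\Big(\sup_{\phi\in\mathcal F}|\phi-\mathbb E\phi|>n^{-1/2}+r\Big)\le2(B\sqrt n+1)e^{-nr^2/2}.\tag{6}$$
To see this, group the functions by their means into intervals of length $n^{-1/2}$. The supremum and infimum of a group are monotone limits of its members. They are therefore $1$-Lipschitz, with means in the closure of the same interval. Gaussian concentration for these envelopes gives (6).

*Item 1.* Realize $[e_1,e_2]$ as the polar factor of $[h_1,h_2]$, where $h_1,h_2$ are independent copies of $h$. The singular values of a $d\times k$ matrix with independent $\mathcal N(0,1/n)$ entries lie in $\sqrt\gamma\pm(\sqrt{k/n}+r)$, except with probability $2e^{-nr^2/2}$ (Davidson and Szarek, 2001). So we may assume
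$$\|[h_1,h_2]-\sqrt\gamma\,[e_1,e_2]\|_{\rm op}\le C\epsilon,\qquad\|[h_1,h_2,h]\|_{\rm op}\le\sqrt\gamma+C\epsilon .$$

For fixed $p$, the vector $v=p_1h_1+p_2h_2+p_3h$ has the law of $h$. For fixed $\rho$, apply (6) to the functions $v\mapsto\rho^{-1}\max_{u\in S}\langle v,u\rangle$, with $B=\sqrt\gamma$ and $r=C\epsilon$. Take a union bound over all radii and over a $(1/d)$-net of the unit sphere in $\mathbb R^3$.

Passing from the net to all $p$ costs at most $\rho(\sqrt\gamma+C\epsilon)/d\le C\epsilon\rho$. Replacing $[h_1,h_2]$ by $\sqrt\gamma[e_1,e_2]$ also costs at most $C\epsilon\rho$.

*Item 2.* For fixed $\tau$, apply (6) with $B=1$ to the functions $g\mapsto\operatorname{dist}(\tau g,A_L)/\tau$. Their variances are at most $1/n$, so their means and root mean squares differ by at most $n^{-1/2}$. Take a union bound over a grid of $\tau$ with mesh $1/d$. On the event $\|g\|\le1+C\epsilon$, both terms in item 2 are $C$-Lipschitz in $\tau$, so the bound extends to all $\tau$.

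*Item 3.* The difference is $h_0-\tilde r\langle h,e_1\rangle\sim\mathcal N(0,(1+\tilde r^2)/n)$.

All union bounds have size polynomial in $d$. The total failure probability is thus at most $e^{-t}/4$ when the constants are large enough. ∎

Call a set $S$ *separated at level $L$* if some unit vector $v\in\mathbb R^n$ satisfies
$$\langle v,Gw(u)\rangle\le\min_{a\in A_L}\langle v,a\rangle\qquad\text{for all }u\in S .$$

**Lemma 12 (Separation).** *If $b\in\mathcal P$, then the sublevel set $K$ of the penalty at $f(b)$ is separated at level $L=\hat L(b)$.*

*Proof.* The set $Gw(K)-A_L$ is convex and contains $0$. By the supporting hyperplane theorem, it suffices to show that $0$ is not an interior point.

Either $f(b)>\inf f$ or $L>0$. So there is $(u_1,v_1)\in K\times A_L$ such that $u_1$ has penalty below $f(b)$, or $v_1$ has loss below $L$. If $0$ were interior, there would be $c>0$ and $(u_2,v_2)\in K\times A_L$ with
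$$Gw(u_2)-v_2=-c\,(Gw(u_1)-v_1).$$
The map $w$ is affine, so $u_3=(u_2+cu_1)/(1+c)$ satisfies $Gw(u_3)=(v_2+cv_1)/(1+c)$. By convexity, $u_3$ is no worse than $b$ in both loss and penalty, and strictly better in one. This contradicts Pareto optimality. ∎

### B.3 Matching Bounds on the Width of a Slice

For $\xi\in\mathbb R$, put
$$s_\rho(\xi)=1+\tilde r^2+\rho^2-\frac{2\tilde r\xi}{\sqrt\gamma},\qquad\Phi_{\rho,L}(\xi)=\xi^2+H_L(s_\rho(\xi)).$$

**Lemma 13.** *There is a constant $C_1$ such that, with probability at least $1-e^{-t}$, the following hold for all slices $S$ and all $L\ge0$.*

1. *If $u\in S$ and $Gw(u)\in A_L$, then*
$$\sqrt{\xi_1(u)^2+\xi_2(u)^2+H_L(\tau(u)^2)}\le W(S)+C_1\epsilon(1+\rho).\tag{7}$$
2. *If $S$ is separated at level $L$, then*
$$W(S)\le\inf_{\xi\in\mathbb R}\sqrt{\Phi_{\rho,L}(\xi)}+C_1\epsilon(1+\rho).\tag{8}$$

*Proof.* We apply Lemma 10 twice, conditionally on $(e_1,e_2)$, and then average over this pair. Each application fails with probability at most $2\mathbb P(\mathcal E^c)\le e^{-t}/2$.

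*Part 1.* Let $I$ be the set of triples $(S,L,u)$ with $u\in S$ that violate (7). It depends only on $(e_1,e_2)$. On $\mathcal E$, item 1 gives $\|Tu\|\le W(S)+C_0\epsilon\rho$. By the triangle inequality, every triple in $I$ then satisfies
$$\sqrt{H_L(\tau(u)^2)}-|\langle h,u\rangle|\ge(C_1-C_0)\epsilon(1+\rho).$$
For $C_1$ large enough, items 2 and 3 turn this into
$$\operatorname{dist}(\tau(u)g,A_L)-|\langle\bar h,w(u)\rangle|\ge\epsilon .$$
A point $q\notin A_L$ has distance $\max_{\|v\|=1}[\langle v,q\rangle-\max_{a\in A_L}\langle v,a\rangle]$ from $A_L$. Hence, on $\mathcal E$,
$$\inf_I\sup_{\|v\|=1}\Big[\tau(u)\langle g,v\rangle+\langle\bar h,w(u)\rangle-\max_{a\in A_L}\langle v,a\rangle-\epsilon\Big]\ge0 .$$
Lemma 10 replaces the first two terms by $\langle v,Gw(u)\rangle$. Outside the failure event, $Gw(u)\notin A_L$ for every triple in $I$.

*Part 2.* Let $I$ be the set of triples $(S,L,v)$ such that $(S,L)$ violates (8) and $v\in\mathbb R^n$ is a unit vector. For such a triple, choose $\xi$ with
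$$\sqrt{\Phi_{\rho,L}(\xi)}<W(S)-C_1\epsilon(1+\rho).$$
On $\mathcal E$, the compact convex set $TS$ has support function at least $W(S)-C_0\epsilon\rho>0$ in every direction. So it contains the centered ball of that radius. In particular, some $u\in S$ satisfies
$$Tu=\Big(\xi,\ 0,\ \sqrt{H_L(s_\rho(\xi))}+(C_1-C_0)\epsilon(1+\rho)\Big).$$
By (5), $\tau(u)^2\le s_\rho(\xi)$. Since $H_L$ is nondecreasing, items 2 and 3 give, for $C_1$ large enough,
$$\langle\bar h,w(u)\rangle-\operatorname{dist}(\tau(u)g,A_L)\ge\epsilon .$$
Every $q\in\mathbb R^n$ satisfies $\langle v,q\rangle-\min_{a\in A_L}\langle v,a\rangle\ge-\operatorname{dist}(q,A_L)$. Hence, on $\mathcal E$,
$$\inf_I\sup_{u\in S}\Big[\tau(u)\langle g,v\rangle+\langle\bar h,w(u)\rangle-\min_{a\in A_L}\langle v,a\rangle-\epsilon\Big]\ge0 .$$
Lemma 10, applied to $G^T$, again replaces the first two terms by $\langle v,Gw(u)\rangle$. Outside the failure event, no pair $(S,L)$ that violates (8) is separated. ∎

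### B.4 Conclusion of the Proof

We work on the event of Lemma 13. Let $b\in\mathcal P$ have coordinates $u$. Write $L=\hat L(b)$, $\tau=\tau(u)$, $\xi_i=\xi_i(u)$ and $D=D(b)$.

First suppose $\tau>d$. Since $\|u\|\le\tau+\Lambda$, equation (5) bounds the left side of (2) by $C\tau\le C\tau^2/d$. This suffices, because $1/d\le\sqrt{\epsilon/\gamma}$.

Now suppose $\tau\le d$. Let $\rho$ be the smallest admissible radius with $\rho\ge\|u\|$. Let $S$ be the slice of radius $\rho$ at penalty level $f(b)$. Then
$$u\in S,\qquad1+\rho\le C\tau,\qquad0\le\rho^2-\|u\|^2\le C\epsilon\tau^2 .$$
By Lemma 12, $S$ is separated at level $L$, so both (7) and (8) apply. Taking $\xi=0$ in (8) and using $H_L(s)\le s$ gives $W(S)\le C\tau$. Squaring the two inequalities now gives, for every $\xi\in\mathbb R$,
$$\xi_1^2+\xi_2^2+H_L(\tau^2)\le W(S)^2+C\epsilon\tau^2\le\Phi_{\rho,L}(\xi)+C'\epsilon\tau^2.\tag{9}$$

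Take $\xi=\xi_1-\theta$ with $\theta\in\mathbb R$. By (5),
$$s_\rho(\xi)=\tau^2+\frac{2\tilde r\theta}{\sqrt\gamma}+\big(\rho^2-\|u\|^2\big).$$
Lemma 9 therefore gives
$$H_L(s_\rho(\xi))\le H_L(\tau^2)+\frac{2\tilde rD\theta}{\sqrt\gamma}+\frac{4\tilde r^2\theta^2}{\gamma\tau^2}+C\epsilon\tau^2 .$$
Insert this into (9) and use $\tau\ge1$. For all $\theta$,
$$\xi_2^2+2\theta\Big(\xi_1-\frac{\tilde rD}{\sqrt\gamma}\Big)-(1+4\Lambda^3)\,\theta^2\le C\epsilon\tau^2 .$$
Maximizing over $\theta$ yields
$$|\xi_2|+\Big|\xi_1-\frac{\tilde rD}{\sqrt\gamma}\Big|\le C\sqrt\epsilon\,\tau.\tag{10}$$
By (5) and $a_1\tilde r=\kappa$, the left side of (2) is at most $C\tau\sqrt{\epsilon/\gamma}\le\delta\tau^2$.

For the squared loss, Proposition 1(4) shows that the replacement of $D$ costs at most $C/(\gamma\sqrt n)\le C\sqrt{\epsilon/\gamma}$. ∎

## Appendix C. Proofs for Section 5

**Proof of Theorem 4.** We have $\hat L(b)\le\hat L(b_S)$ and $R^S(b)\ge R^S(b_S)$. Proposition 1 gives $D(b)\ge D(b_S)$. Subtracting (2) at the two points proves the first claim. Its right side is at least $-2\delta R^S(b_S)$, which is at least $-4\delta R^C(b_S)$ by (1). ∎

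**Proof of Theorem 5.** Adding the optimality inequalities for $b_c$ and $b_{c'}$ gives $D(b_{c'})\le D(b_c)$. Optimality of $b_c$ and $c\ge0$ then give $R^S(b_{c'})\ge R^S(b_c)$. If $\hat L(b_{c'})<\hat L(b_c)$, Proposition 1 would give $D(b_{c'})>D(b_c)$, a contradiction. The ordering of the penalties follows from Pareto optimality.

For part 2, equations (1) and (2) place $R^S+2\kappa D/\gamma-2\eta$ between $(1-2\delta)R^C$ and $(1+2\delta)R^C$ on all of $\mathcal P$. ∎

**Proof of Corollary 6.** For $\lambda<\lambda_S$ we have $\mathcal L_\lambda\le\mathcal L_{\lambda_S}$ and $\mathcal R^S_\lambda>\mathcal R^S_{\lambda_S}$. If $\kappa\ge0$, then (3) gives $\mathcal R^C_\lambda>\mathcal R^C_{\lambda_S}$. Under the additional assumptions, $\partial_\lambda\mathcal R^S_\lambda$ vanishes at $\lambda_S$. At that point
$$\partial_\lambda\mathcal R^C_\lambda=-\frac{\kappa\,\partial_\lambda\mathcal L_\lambda}{\gamma\sqrt{\mathcal L_\lambda\mathcal R^S_\lambda}}.\qquad∎$$

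**Proof of Corollary 7.** Apply Theorem 2 to each path with $t+\log N$ in place of $t$. Conditionally on the parameters and the training data, $n'\hat s_j/R^S(b_j)$ is $\chi^2_{n'}$-distributed. Except with probability $2e^{-t}$, all $j$ therefore satisfy $|\hat s_j/R^S(b_j)-1|\le C\Delta$.

By Proposition 1(2), using $\hat s_j$ in place of $R^S(b_j)$ changes $D$ by at most $C\Delta$. Moreover $|\kappa|\le\Lambda^2\tilde\sigma^2$ and $\tilde\sigma^2\le R^S\le2R^C$. So the score of $b_j$, minus the constant $2\eta$, lies within a factor $1\pm C\Delta$ of $R^C(b_j)$. The claim follows. ∎

**Proof of Theorem 8.** Normalize $\tilde\sigma=1$ and take $t=2\log d$. By the Borel–Cantelli lemma, almost surely the event of Lemma 13 holds for all large $n$.

*Part 1.* It suffices to consider a subsequence of points $b\in\mathcal P$ with bounded causal risk. By (1), their statistical risk is bounded too. Pass to a further subsequence on which $\tau^2\to s$ and $D/\gamma\to k\in[0,1/\gamma]$. By (10), $\xi_1\to\tilde r\sqrt\gamma\,k$.

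Combine the first inequality in (9) with $W(S)^2\le\gamma\rho^2$ and $H_L(\tau^2)\ge\tau^2D^2$. This gives
$$\liminf\|u\|^2\ge k^2(\tilde r^2+\gamma s).$$
By (5), it follows that
$$s(1-\gamma k^2)\ge1+\tilde r^2(1-k)^2 .$$
Thus $\gamma k^2<1$ and $s\ge s_k$. By Theorem 2, the causal risk tends to $s+2\kappa k-2\eta\ge s_k+2\kappa k-2\eta$.

If $k>1$, then $\gamma<1$. Since $\kappa\ge0$, replacing $k$ by $1$ only lowers this bound. So we may assume $k\in[0,\min\{1,1/\gamma\}]$, and by continuity the bound is at least $\mathcal R^*$.

*Part 2.* Let $\hat\beta$ be the ridge estimator with parameter $k$, and put $q_k=\tilde r^2+\gamma s_k$. Section 3.2 and equations (5) and (10) give
$$\langle\beta,\hat\beta\rangle\to(1-\zeta)\tilde r^2k,\qquad\|\hat\beta\|^2\to k^2q_k .$$
Up to a constant that does not depend on $(c,k)$, the limiting causal risk of $c\hat\beta$ is therefore
$$F(c,k)=q_k\Big(ck-\frac{(1-\zeta)\tilde r^2}{q_k}\Big)^2-\frac{(1-\zeta)^2\tilde r^4}{q_k}.$$

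On $[0,\min\{1,1/\gamma\}]$, the function $s_k$ has a unique minimizer $k_S$. It is interior and corresponds to $\lambda=\gamma\tilde\sigma^2/\tilde r^2$ (Hastie et al., 2022). The equation $\partial_ks_k=0$ reads $k_S=\tilde r^2/q_{k_S}$. Since $\zeta\ne1$, the only minimizer of $F$ is $(c,k)=(1-\zeta,k_S)$.

The value $\mathcal R^*$ corresponds to the minimum of $F(1,\cdot)$ on $[0,\min\{1,1/\gamma\}]$. This minimum is attained: $F(1,\cdot)$ is continuous, and when $\gamma=1$ it tends to infinity as $k\to1$. Since $\zeta\ne0$, the minimum is strictly larger than $F(1-\zeta,k_S)$. ∎
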